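\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\def\EE{{\mathbb{E}}}\def\PP{{\mathbb{P}}}
\def\bR{\mathbf{R}}\def\bW{\mathbf{W}}
\def\beps{\boldsymbol{\epsilon}}
\def\cA{\mathcal{A}}\def\hA{\hat{\mathcal{A}}}\def\cH{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Detecting Sponsored Recommendations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system can hide advertisements among its genuine suggestions. Krishnasamy, Sen, Oh and Shakkottai designed a test, BiAD, with which a group of users can expose this practice from binary feedback, and gave bounds on its two error probabilities. We give a short, self-contained proof of their theorem. A single exponential moment replaces their two-stage concentration argument, and a linear bound on the threshold replaces their three-case analysis. The tools are Markov's inequality, the union bound and $1+s\le e^s$. The proof also avoids two gaps in the original argument. For a database of $m$ items and a test of $Q(m)$ rounds, it improves the false positive bound from $O(Q(m)/\sqrt m)$ to $(e-1)/\sqrt m$, even at a lower threshold.
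\end{abstract}

\section{Introduction}

People who rely on an online service for suggestions rarely know how those suggestions are chosen. A poor suggestion may be an honest mistake, or it may have been paid for. One user cannot tell the difference, but a group can. The honest mistakes of a good engine are scattered over the database, while paid placements keep returning to the same few items.

Krishnasamy, Sen, Oh and Shakkottai \cite{ksos} turned this observation into the \emph{Binary feedback Anomaly Detector} (BiAD). After round $t$, it adds up the complaints about the $t$ items that have drawn the most, and compares the total with a threshold. Their main theorem says that the test seldom accuses an objective engine and seldom misses a sufficiently biased one.

An objective engine is random in two ways: its estimates of the ratings are noisy, and it draws its recommendations at random given those estimates. The proof in \cite{ksos} has a concentration step for each, and the threshold accordingly contains two nested Lambert functions. This suggests a question: \emph{Can both sources of randomness be handled in one step?}

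\subsection{Contributions of this paper}

We show that they can, and prove both parts of \cite[Theorem~1]{ksos} with the original threshold and conditions.

\medskip\noindent\textbf{One exponential moment.} The exponential moment of an indicator is an \emph{affine} function of its success probability. Given the noise, the exponential moment of a complaint count is therefore bounded by a product of affine factors. Different factors depend on independent rows of the noise, so the product can be averaged exactly. No concentration estimate for the noise is needed.

\medskip\noindent\textbf{One bound on the threshold.} The equation defining the Lambert function gives a linear upper bound on the threshold, valid for all parameter values. Missed detection is then bounded by one application of Markov's inequality.

\medskip\noindent\textbf{A stronger conclusion.} The resulting false positive bound does not grow with the number of rounds. Both guarantees also hold with just one Lambert function in the threshold.

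\subsection{Related Work}

The model, the algorithm and the theorem come from \cite{ksos}. So do three ingredients of our proof: bounding an item's weight through its rank, taking a union bound over candidate ad-pools, and counting the ads shown in the first $A$ rounds when the pool has size $A$. That work also has a journal version \cite{journal} and is treated in Krishnasamy's dissertation \cite{thesis}. We were unable to consult the full text of those two, and our comparisons refer to the arXiv version. We know of no other proof of the theorem.

The exponential moment method is classical \cite{chernoff}. Its use on dependent indicators, by conditioning on one at a time, appears in Freedman \cite{freedman} and is surveyed by Howard et al.\ \cite{howard}. Closest in spirit is the work of Kuszmaul and Qi \cite{kq}, who use it to simplify and correct an analysis of work stealing. The upper bound in Lemma~\ref{lem:threshold} amounts to $e^{W_0(s)}\le 1+s$, a special case of an inequality of Hoorfar and Hassani \cite{hh} (see also \cite[Lemma~1]{ahle}). We claim no new concentration inequality, and we prove everything that we use.

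\section{System Model}
\label{sec:model}

We recall the model of \cite{ksos}.

\medskip\noindent\textbf{Notation:} We write $[m]=\{1,\dots,m\}$. Logarithms are natural, and asymptotic notation refers to $m\to\infty$. The principal branch of the Lambert function is denoted by $W_0$. For $s>-1/e$, the number $W_0(s)$ is the unique $w>-1$ with $we^w=s$.

\subsection{User-Item Database}

There are $m\ge2$ items, a fixed rating matrix $\bR=[R_{ui}]$ and an efficacy threshold $\eta$. Item $i$ is \emph{effective} for user $u$ if $R_{ui}\ge\eta$, and \emph{ineffective} otherwise. For $\cA\subseteq[m]$, let $f_u(\eta,\cA)$ count the items of $\cA$ that are effective for $u$. Users $1,\dots,n$ cooperate in the test and are called \emph{players}.

\subsection{Recommendation Engine}

In each round, each player is shown one item that this player has not been shown before.

\subsubsection{Objective Recommendation Engine}

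In round $l$ the engine holds an estimate $\hat\bR(l)=\bR+\beps(l)$. The noise entries $\epsilon_{ui}(l)$ are mutually independent. The estimated rank of item $i$ for user $u$ is
\[
F_{ui}(l)=\bigl|\{j\in[m]:\hat R_{uj}(l)\ge\hat R_{ui}(l)\}\bigr|,
\]
which depends on the noise only through the row $\beps_u(l)$. The engine is \emph{objective} if it acts as follows.
\begin{enumerate}
\item It forms a row-stochastic weight matrix $\bW(l)=[W_{ui}(l)]$, which may depend on the estimates and on earlier rounds.
\item Using fresh randomness for each draw, it shows item $i$ to user $u$ with probability $W_{ui}(l)$. Items already shown to $u$ thus have weight zero.
\item Its weights are \emph{monotone}: for items $i,j$ not yet shown to $u$, the inequality $\hat R_{uj}(l)\ge\hat R_{ui}(l)$ implies $W_{uj}(l)\ge W_{ui}(l)$.
\end{enumerate}

\subsubsection{Biased Recommendation Engine}

A \emph{biased} engine has an ad-pool $\cA\subseteq[m]$ of size $A\ge1$ and a bias probability $\gamma$. For each user and round it tosses an independent coin with success probability $\gamma$. On success it shows an ad that the user has not seen, chosen by any rule. On failure its behavior is unrestricted. Only the first $A$ rounds will matter, and in these an unseen ad is always available.

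\subsection{Discussion of Assumptions}
\label{sec:assumptions}

We spell out three points that \cite{ksos} leaves implicit.
\begin{enumerate}
\item \emph{Fresh randomness.} Order the draws $(u,l)$ by round, and within a round by player. Let $\cH_{u,l}$ be the $\sigma$-field generated by all the noise, the matrices $\bW(1),\dots,\bW(l)$, and the draws preceding $(u,l)$. Property~2 means that, given $\cH_{u,l}$, draw $(u,l)$ equals $i$ with probability $W_{ui}(l)$.

\item \emph{Denominators.} Equation~\eqref{eq:P} below has $\max\{1,F_{ui}(l)-l+1\}$ where \cite{ksos} has $F_{ui}(l)-l+1$. These agree when the latter is positive, which is the range in which the weight bound of \cite{ksos} is stated. For i.i.d.\ noise, as described in \cite[Section~2.3]{ksos}, the two thresholds agree whenever the original one is defined. Indeed, if an ineffective item has rank $r<l$ with positive probability in round $l$, the original formula divides by zero with the same probability in round $r+1\le l$.

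\item \emph{Nondegeneracy.} Some item is ineffective for some player. This is equivalent to $p(t)>0$ in \eqref{eq:p}, without which the threshold is undefined.
\end{enumerate}

\section{Anomaly Detection Algorithm and Theoretical Results}

\subsection{Anomaly Detection System}

The players report whether each item they are shown is effective. Let $B_i(t)$ be the number of players who were shown item $i$ in the first $t$ rounds and found it ineffective. The test statistic is
\[
S(t)=\max_{\hA\subseteq[m],\,|\hA|=t}\ \sum_{i\in\hA}B_i(t).
\]

\subsection{Algorithm}

BiAD takes a number of rounds $1\le Q(m)\le m$ and deterministic thresholds $\tau(t)$. It declares the engine biased at the first $t\le Q(m)$ with $S(t)\ge\tau(t)$. If there is no such round, it declares the engine not biased.

To define the thresholds, put
\begin{align}
P_u^{\hA}(l)&=\sum_{i\in\hA:\,R_{ui}<\eta}\frac{1}{\max\{1,\,F_{ui}(l)-l+1\}},\label{eq:P}\\
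p(t)&=\max_{\hA\subseteq[m],\,|\hA|=t}\ \sum_{u=1}^n\sum_{l=1}^t\EE\bigl[P_u^{\hA}(l)\bigr],\label{eq:p}\\
\Phi_L(y)&=y\exp\left(1+W_0\left(\frac{L/y-1}{e}\right)\right)\qquad(L,y>0),\label{eq:Phi}
\end{align}
and
\begin{equation}
L(t)=\bigl(t+\tfrac12\bigr)\log m,\qquad
\hat p(t)=\Phi_{L(t)}\bigl(p(t)\bigr),\qquad
T(t)=\Phi_{L(t)}\bigl(\hat p(t)\bigr).\label{eq:T}
\end{equation}
These are Equations~(1)--(7) of \cite{ksos}, with their values $\hat A(t)=t$ and $c=1/2$ substituted. We have $p(t)<\hat p(t)<T(t)$, because $W_0>-1$. Theorem~1 of \cite{ksos} is the case $\tau=T$ of the following statement.

\begin{theorem}\label{thm:main}
Run BiAD with thresholds satisfying $\hat p(t)\le\tau(t)\le T(t)$.
\begin{enumerate}[label=(\Roman*)]
\item Type I Error:\\
An objective engine is declared biased with probability at most $(e-1)/\sqrt m$. In particular, this probability is $O(Q(m)/\sqrt m)$.
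\item Type II Error:\\
Suppose that the engine is biased, with an ad-pool $\cA$ of size $A$, and that
\begin{enumerate}[label=(\alph*)]
\item $A\le Q(m)$,
\item $\gamma=\omega\bigl(\frac{\log m}{n}\bigr)$ and $\gamma=\omega\bigl(\frac{p(A)}{nA}\bigr)$,
\item $\sum_{u=1}^n f_u(\eta,\cA)=o(\gamma nA)$.
\end{enumerate}
Then it goes undetected through round $A$ with probability at most $e^{-(1/2-o(1))\gamma nA}$. In particular, this probability is $e^{-\Omega(\gamma n)}$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:proofs} contains the proof and does not depend on Section~\ref{sec:discussion}.

\section{Discussion}
\label{sec:discussion}

\subsection{Choice of Threshold}

The simulations in \cite[Section~5.2]{ksos} favor the lower threshold $T'(t)=\hat p(t)$. The authors remark that it can be justified when the engine's estimates are accurate. Theorem~\ref{thm:main} justifies it for noisy estimates as well.

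The proof is unchanged if $p(t)$ is replaced by any deterministic upper bound, both in \eqref{eq:T} and in Condition~(b). The simulations use an approximation to $p(t)$, which our theorem covers only when it is such an upper bound.

\subsection{Effect of Parameters on Performance}

The Type~I bound in \cite{ksos} tends to zero only if $Q(m)=o(\sqrt m)$. Together with Condition~(a), this confines the joint guarantee to pools of size $o(\sqrt m)$. Theorem~\ref{thm:main} allows any $Q(m)\le m$, so the pool is constrained only by Conditions~(b) and~(c).

\subsection{Comparison with the Original Proof}

For Type~I error, the proof in \cite[Section~6]{ksos} derives a tail inequality for independent Bernoulli variables. It applies this inequality to $\sum_{u,l}P_u^{\hA}(l)$, applies it again to the complaint count conditionally on the first sum being small, and combines the two estimates. For Type~II error, it quotes a lower-tail Chernoff bound and estimates $T(A)$ in three separate regimes. Our proof has no intermediate event, no second concentration step, no case distinction and no quoted bound.

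The two Type~I concentration steps also need repair as written.
\begin{enumerate}
\item The Bernoulli tail inequality is applied to the variables $P_u^{\hA}(l)$, which need not even lie in $[0,1]$. Two ineffective items of estimated ranks $1$ and $2$ contribute $3/2$ to $P_u^{\hA}(1)$. We use only the independence and the means of these nonnegative variables.
\item The draws are taken to keep their probabilities $W_{ui}(l)$ after conditioning on all of $\bW(1),\dots,\bW(t)$. But later weights can reveal earlier draws. For the objective engine that is uniform on unseen items, the zero in row $u$ of $\bW(2)$ identifies the first item shown to $u$. We never condition a draw on later weights.
\end{enumerate}

\section{Proofs}
\label{sec:proofs}

We need one lemma about the engine and one about the threshold.

\begin{lemma}\label{lem:moment}
Suppose that the engine is objective. Let $\hA$ be a fixed set of $t$ items, and let $X=\sum_{i\in\hA}B_i(t)$. Then for every $\theta\ge0$,
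\[
\EE\bigl[e^{\theta X}\bigr]\le\exp\bigl((e^\theta-1)\,p(t)\bigr).
\]
\end{lemma}

\begin{proof}
Consider an item $i$ that player $u$ has not seen before round $l$. The player has seen only $l-1$ items. Hence at least $\max\{1,F_{ui}(l)-l+1\}$ unseen items, counting $i$ itself, have estimated rating at least $\hat R_{ui}(l)$. By monotonicity each has weight at least $W_{ui}(l)$. The weights sum to one, so
\[
W_{ui}(l)\le\frac1{\max\{1,\,F_{ui}(l)-l+1\}}.
\]
This also holds for items already seen, whose weight is zero.

Write $X=\sum_{u\le n,\,l\le t}X_u(l)$, where $X_u(l)$ indicates that draw $(u,l)$ lies in $\hA$ and is ineffective for $u$. Summing the weight bound over such items gives $\PP[X_u(l)=1\mid\cH_{u,l}]\le P_u^{\hA}(l)$, and so
\[
\EE\bigl[e^{\theta X_u(l)}\bigm|\cH_{u,l}\bigr]\le1+(e^\theta-1)P_u^{\hA}(l).
\]
The right side is a function of $\beps_u(l)$ alone. These bounds are therefore mutually independent, and each is measurable with respect to every $\cH_{u',l'}$. Applying them one at a time, from the last draw to the first, we obtain
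\begin{align*}
\EE\bigl[e^{\theta X}\bigr]
&\le\EE\Bigl[\prod_{u,l}\bigl(1+(e^\theta-1)P_u^{\hA}(l)\bigr)\Bigr]\\
&=\prod_{u,l}\Bigl(1+(e^\theta-1)\EE\bigl[P_u^{\hA}(l)\bigr]\Bigr)
\le\exp\bigl((e^\theta-1)\,p(t)\bigr).
\end{align*}
The last step uses $1+s\le e^s$ and \eqref{eq:p}.
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $L,y>0$, and write $x=\Phi_L(y)=ye^\theta$. Then
\[
\theta>0,\qquad \theta x-x+y=L,\qquad x\le L+2y.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Phi} and the definition of $W_0$, we have $\theta>0$ and $(\theta-1)e^{\theta-1}=(L/y-1)/e$. Multiplying by $ey$ gives the identity. Since $2-\theta\le e^{1-\theta}$, the identity yields
\[
x-L=(2-\theta)x-y\le(e-1)y\le2y.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat the two errors in turn.

\subsubsection*{Type I Error}

Fix $t\le Q(m)$ and a set $\hA$ of $t$ items, and take $\theta=\log(\hat p(t)/p(t))$. Since $\tau(t)\ge\hat p(t)$, Markov's inequality and the two lemmas give
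\[
\PP\Bigl[\sum_{i\in\hA}B_i(t)\ge\tau(t)\Bigr]
\le\exp\bigl(-\theta\hat p(t)+\hat p(t)-p(t)\bigr)
=e^{-L(t)}=m^{-t-1/2}.
\]
There are $\binom mt\le m^t/t!$ such sets. A union bound over sets and rounds now gives
\[
\PP[\text{Type I Error}]\le\sum_{t\ge1}\frac{m^t}{t!}\,m^{-t-1/2}=\frac{e-1}{\sqrt m}.
\]

\subsubsection*{Type II Error}

Let $N$ count the successful coin tosses for the players in the first $A$ rounds, so that $N\sim\mathrm{Binomial}(nA,\gamma)$. Every success shows an ad, and no player sees an ad twice. Hence
\[
S(A)\ge\sum_{i\in\cA}B_i(A)\ge N-\sum_{u=1}^n f_u(\eta,\cA).
\]
Two applications of Lemma~\ref{lem:threshold} give $T(A)\le L(A)+2\hat p(A)\le3L(A)+4p(A)$. By (a), an engine that goes undetected through round $A$ has $S(A)<\tau(A)\le T(A)$, and therefore
\[
N<K:=3L(A)+4p(A)+\sum_{u=1}^n f_u(\eta,\cA).
\]
Since $L(A)\le\frac32A\log m$, Conditions (b) and (c) give $K=o(\gamma nA)$. By Markov's inequality,
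\[
\PP[N<K]\le2^K\,\EE\bigl[2^{-N}\bigr]=2^K(1-\gamma/2)^{nA}
\le2^Ke^{-\gamma nA/2}=e^{-(1/2-o(1))\gamma nA}.\qedhere
\]
\end{proof}

\section{Conclusion}

Each error guarantee for BiAD follows from one exponential moment. The estimation noise needs no concentration argument of its own, because it enters that moment through independent affine factors. For the same reason, the outer Lambert function in the threshold can be dropped without losing either guarantee. The threshold still requires an upper bound on $p(t)$, and it would be useful to obtain one from the players' feedback alone.

\end{document}
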